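# A Threshold for Anisotropic Min-Sum Decoding of a Class of Bivariate Bicycle Codes Under Repeated Noisy Syndrome Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeated noisy syndrome measurements create constant-weight temporal codewords, on which isotropic message passing fails under the isolation assumption. Node-dependent (anisotropic) update rules do better in simulations. We prove that suitable anisotropy gives a true threshold. Fix the two polynomials of a bivariate bicycle code, and assume that their Newton polygons share no outer edge normal. This holds for the toric code and for the polynomials of the $[[144,12,12]]$ and $[[288,12,18]]$ codes. Let $s$ be a power of a suitable constant, let $s$ divide the number of rounds $r$, and let a fixed multiple of $s$ divide the side of the torus. We construct syndrome-independent priors for flooding min-sum or sum-product decoding on the full space-time Tanner graph, with a constant number of nodes silenced. After a prescribed number of iterations, the decoder corrects every pattern of fewer than $s^\eta$ faults. At blocklength $n$ and phenomenological noise rate $\alpha\le\alpha_0$, it fails with probability at most $nr(\alpha/\alpha_0)^{s^\eta}$, where $\alpha_0,\eta>0$ depend only on the polynomials. The same bounds hold with min-sum checks, five types of variable node, and $O(\log s)$-bit messages. With more silent nodes, $O(s^3)$ iterations suffice, which gives a threshold in nearly linear time. No isolation assumption or post-processing is used. The constants are far from practical.

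**Index Terms:** QLDPC codes, bivariate bicycle codes, min-sum decoding, anisotropic decoding, temporal degeneracy, phenomenological noise model, threshold.

## I. Introduction

A quantum memory is scalable only if its decoder has a threshold, that is, a noise rate below which larger codes make failure arbitrarily unlikely. For quantum low-density parity-check (QLDPC) codes, such as bivariate bicycle (BB) codes [1], the cheapest candidates are belief propagation (BP) and min-sum (MS) decoding. Degeneracy works against both. On large toric codes, MS with uniform priors fails on errors of constant weight, however many iterations it is given [2].

Chytas, Raveendran and Vasić [3] showed that repeated noisy measurements add an obstruction of their own. For a regular code with degrees $d_v,d_c>2$ and girth greater than four, the space-time Tanner graph contains $\Theta(nr)$ constant-weight patterns on which every deterministic isotropic flooding decoder fails under the isolation assumption. For the BB codes studied there, the weight is four. The authors propose to let the variable-node rule depend on a coloring, and they observe threshold-like behavior. They also find weight-four failures of their deterministic anisotropic decoder, and caution that breaking symmetries need not lead to successful decoding. This leaves open whether anisotropy can remove the constant-weight floor or can only move it.

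Other modifications of BP are likewise supported by simulation. They include disordered memory [4], perturbed priors [5], and message passing on other graphs [6], [7]. The closest to our work is the dilution method of Zhang, Pfister, Yao and Niu [8], which runs MS on a sequence of sparser lattices and decimates between them. They ask whether message passing can have an asymptotic threshold with a controlled number of iterations, and give numerical evidence for surface codes with perfect syndromes. Thresholds have been proved for different algorithms, including matching [9], clustering [10], and purpose-built local automata [11], [12]. We know of no such proof for MS or BP on the space-time Tanner graph of a BB code, or even of the toric code.

We give such a proof for every BB family with fixed polynomials whose Newton polygons share no outer edge normal, along suitable sequences of sizes with a growing number of rounds. There are two versions. The first keeps the MS or BP updates and changes the priors. The second keeps the MS check update and uses five types of variable node. In both, some measurement nodes are silent, meaning that they always send zero. With a constant number of silent nodes, the guaranteed correction radius is $n^{\Omega(1)}$ and the failure probability below threshold is $\exp(-n^{\Omega(1)})$. With a vanishing fraction of silent nodes, polylogarithmically many iterations give a threshold. The family of the $[[144,12,12]]$ code satisfies both our hypothesis and those of [3].

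The construction exploits the structure that creates temporal degeneracy. The measurement variables of one check form a path of degree-two nodes, and on such a path MS can take an exact majority vote. We arrange that every nonlinear decision is a vote of this kind. The data nodes only carry defects from one vote to the next.

Several ingredients are borrowed. Translation-invariant topological codes in two dimensions are known to reduce to copies of the toric code, and this has been used for decoding [13], [14]. The number of copies for a BB code is a mixed area [15]. We need the stronger fact that the reduction can be performed by peeling, which we prove using the shifted Minkowski sums of sparse elimination [16], [17]. Decoding scale by scale follows [8], [10], [18], and our wiring uses a standard three-dimensional routing idea [19].

The result is an existence theorem. Its threshold is very small, it applies only to very large codes, and it does not concern the particular decoder simulated in [3].

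Section II fixes the model. Section III constructs a sequential decoder from peeling steps and votes along time. Section IV shows that flooding message passing reproduces it. The longer proofs are in the appendices.

## II. Preliminaries

### A. Bivariate bicycle codes

Let $\mathcal R=\mathbb F_2[x^{\pm1},y^{\pm1}]$, and identify monomials with points of $\mathbb Z^2$. Fix $A_1,A_2\in\mathcal R$, each with at least two terms. The BB code of side $L$ has $n=2L^2$ qubits. For one error type, its parity-check matrix is
$$\mathbf H(U_1,U_2)=A_1U_1+A_2U_2 \pmod{x^L-1,\;y^L-1},$$
and its stabilizers are the pairs $(A_2U,A_1U)$. The checks of a data variable form a translate of $\operatorname{supp}A_1$ or $\operatorname{supp}A_2$, which we call a *column*. The other error type is treated in the same way.

**Definition 1 (Skew pair).** Let $P_i$ be the Newton polygon of $A_i$, that is, the convex hull of $\operatorname{supp}A_i$. A segment is regarded as a polygon with two opposite edges. The pair $(A_1,A_2)$ is *skew* if no edge of $P_1$ has the same outer normal as an edge of $P_2$.

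The toric pair $(1+x,1+y)$ is skew. The $[[144,12,12]]$ code has $A_1=x^3+y+y^2$ and $A_2=y^3+x+x^2$. The edge slopes are $\{-\frac13,-\frac23,\infty\}$ and $\{-3,-\frac32,0\}$, so this pair is skew. So is the pair of the $[[288,12,18]]$ code, which has the same $A_2$ and has $A_1=x^3+y^2+y^7$, with slopes $\{-\frac23,-\frac73,\infty\}$.

Throughout, $(A_1,A_2)$ is a fixed skew pair, and constants may depend on it. Distances are in the maximum norm, and $[k]=\{1,\dots,k\}$.

### B. Phenomenological noise model

As in [3], there are $r$ rounds, the last of which is ideal. The space-time matrix $\mathbf H'$ contains one copy of $\mathbf H$ per round. For $t<r$, a degree-two *measurement variable* joins the copies of each check in rounds $t$ and $t+1$. Each variable is faulty independently with probability $\alpha$. The decoder receives the syndrome $\boldsymbol\sigma=\mathbf H'\mathbf e$ of the fault pattern $\mathbf e$.

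A vector in $\ker\mathbf H'$ is *trivial* if its data part, summed over the rounds, is a stabilizer. These are the spatial-temporal codewords of [3]. An estimate $\hat{\mathbf e}$ *succeeds* if $\mathbf e+\hat{\mathbf e}$ is trivial. In particular, it must match the entire syndrome.

### C. Anisotropic message passing

Flooding MS with priors $\lambda_v$ starts from $\mu^{(0)}=0$ and computes
$$\nu^{(\ell)}_{v\to c}=\lambda_v+\sum_{c'\ne c}\mu^{(\ell-1)}_{c'\to v},\tag{1}$$
$$\mu^{(\ell)}_{c\to v}=(-1)^{\sigma_c}\prod_{v'\ne v}\operatorname{sgn}\nu^{(\ell)}_{v'\to c}\cdot\min_{v'\ne v}\big|\nu^{(\ell)}_{v'\to c}\big|,\tag{2}$$
where the indices range over neighbors. The hard decision at $v$ is 1 exactly when the posterior $\lambda_v+\sum_c\mu^{(\ell)}_{c\to v}$ is negative. A *silent* node sends 0 in place of (1). We read the decisions after a prescribed number of iterations, without early stopping.

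At a check of degree at most $d$, the BP (sum-product) message has the same sign as (2), and its magnitude is smaller by an amount between 0 and $\ln d$. Indeed, $\phi(u)=-\ln\tanh(u/2)=2\sum_{j\text{ odd}}e^{-ju}/j$ satisfies $d\,\phi(u)\le\phi(u-\ln d)$ for $u>\ln d$.

## III. Decoding by Votes Along Time

This section builds a sequential decoder from two operations that message passing can carry out. We reduce the BB space-time graph to a cubic lattice, and then decode that lattice one scale at a time.

### A. Decoding plans

**Definition 2 (Plan).** A *plan* on a Tanner graph declares some variables *frozen* and some checks *roots*. It partitions all other nodes into *steps* of two kinds.

1. A *pivot* consists of a variable and one of its checks.
2. A *vote* of length $u$ is a path $z_1,c_1,z_2,\dots,c_{u-1},z_u$, where $u\ge3$ is odd and the variables $z_i$ have degree two. The remaining checks of $z_1$ and $z_u$ are its *end checks*, and lie outside the vote.

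A step *feeds* another step if one of its variables is adjacent to a check of the other. This relation must be acyclic, and its directed paths are called *chains*. Each vote has a positive integer *rank*, and ranks strictly increase along every chain. Each root is adjacent to no vote variable. It is adjacent to one designated pivot variable of degree two, its *silent node*.

The *depth* of a plan is the largest number of variables in a chain. A plan is *separated* if every end check belongs to a pivot that feeds no vote.

To execute a plan, set the frozen variables to 0 and visit the steps in an order compatible with feeding. A pivot takes the value that satisfies its check. A vote takes the lighter of the two complementary assignments that satisfy its checks. The output satisfies every check except possibly the roots.

### B. From BB codes to the cubic lattice

Starting from a set of points of $\mathbb Z^2$, we may repeatedly add a point that is the only missing point of some column. We say that the starting set *generates* the points obtained. Read backwards, this process is a sequence of pivots that moves defects into the starting set. Lemma 1 provides a starting set with no redundancy.

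**Lemma 1.** *The polynomials $A_1,A_2$ are coprime, and $\mathcal M=\mathcal R/(A_1,A_2)$ has dimension*
$$q=\operatorname{area}(P_1+P_2)-\operatorname{area}(P_1)-\operatorname{area}(P_2).$$
*There is a set $S$ of $q$ points that generates $\mathbb Z^2$, and its monomials form a basis of $\mathcal M$.*

*Proof:* See Appendix A-A. ∎

For the polynomials of the $[[144,12,12]]$ code, $q=8$.

We place a translate of $S$ at spacing $p$ in every round. Let $G_0$ be the cubic lattice on $\mathbb Z_{L/p}^2\times[r]$, whose vertices we call *sites*. Each fault is assigned to a nearest site. We view $G_0$ as a Tanner graph with vertices as checks and edges as variables, so the syndrome of an edge set $E$ is its boundary $\partial E$. A plan on $G_0$ is *temporal* if its vote variables and silent nodes are all edges in the time direction. A cycle is *contractible* if it is the projection modulo 2 of a finite cycle of $\mathbb Z^2\times[r]$.

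Lemma 2 allows us to work on $G_0$ from now on.

**Lemma 2.** *There are constants $p$ and $R_0$ with the following property. Let $L\ge4p$ be a multiple of $p$, and let $\Pi$ be a temporal plan on $G_0$. Then there is a separated plan $\Pi'$ on $\mathbf H'$ whose votes and roots are $q$ copies of those of $\Pi$, with the same ranks. There are also linear maps $\mathbf e\mapsto E^a$, $a\in[q]$, from fault patterns to edge sets of $G_0$, such that:*

1. *A single fault is mapped to edges within distance $R_0$ of its site.*
2. *If, for every $a$, the output of $\Pi$ on $\partial E^a$ differs from $E^a$ by a contractible cycle, then $\Pi'$ succeeds on $\mathbf e$.*
3. *If all chains of $\Pi$ have diameter at most $\rho$, where $\rho\ge1$, then $\Pi'$ has depth $O(\rho^3)$.*

*Proof:* See Appendix A-B. ∎

### C. One change of scale

Let $B$ be a large odd multiple of 3. Let $G_k$ be a cubic lattice, periodic in space, whose sides are multiples of $B$ and whose spatial sides are at least $4B$. Partition it into *blocks* of side $B$. The block centers are the vertices of the next cubic lattice $G_{k+1}$.

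We draw the edges of $G_{k+1}$ as paths in $G_k$, listing time as the third coordinate. A temporal edge is a straight segment. An edge in the $x$ direction follows
$$(0,0,0)\to(\tfrac B3,0,0)\to(\tfrac B3,0,\tfrac B3)\to(\tfrac{2B}3,0,\tfrac B3)\to(\tfrac{2B}3,0,0)\to(B,0,0),\tag{3}$$
and similarly for $y$. These paths are internally disjoint, and their union is the *skeleton* of $G_k$. The *ballot* of a temporal edge is the whole edge. The ballot of a spatial edge is the rising segment of (3). Thus the detour gives every edge a stretch in the time direction on which to vote.

**Definition 3 (Stage).** A *stage* on $G_k$ places each vertex off the skeleton in exactly one pivot or temporal vote, with acyclic feeding. These steps contain no vertex or edge of the skeleton. The votes are called *gates*. The remaining edges off the skeleton are *idle*.

For a function $X$ from the edges to $[0,1]$, the *response* $Y$ of a stage is the set of non-skeleton edges determined by the following rules.

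- An idle edge $e$ belongs to $Y$ exactly when $X(e)>1/2$.
- The boundary $\partial Y$ vanishes off the skeleton.
- On each gate, taken in feeding order, $Y$ is the one of the two possible assignments that minimizes $\sum_e|Y_e-X(e)|$. Ties are broken by a fixed rule.

In the application, $X(e)$ is the erroneous fraction of the ballot of $e$, and $Y$ is the set of edges decoded wrongly. Lemma 3 says that one small cluster does bounded damage, wherever it lies and however large $B$ is.

**Lemma 3.** *For every $D\ge1$ there are constants $c,I$ and an odd integer $B_0$ such that, for every sufficiently large odd multiple $B$ of $B_0$, there is a stage with the following properties.*

1. *The gates have indices in $[I]$ that strictly increase along chains. Each chain has diameter less than $2B$, and $Y_e$ depends only on $X$ within distance $2B$ of $e$.*
2. *If a set $K$ of diameter at most $D$ contains the endpoints of every edge with $X(e)\ge1/10$, then $Y$ lies within distance $c$ of $K$. If $K$ is empty, so is $Y$.*

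*Proof:* See Appendix A-C. ∎

### D. The multiscale plan

Applying Lemma 3 at $J$ successive scales gives the sequential decoder.

**Theorem 1.** *For every skew pair there are constants $p$, $B$ and $\alpha_0>0$ with the following property. Suppose that*
$$J\ge1,\qquad s=B^J,\qquad 4ps\mid L,\qquad s\mid r.\tag{4}$$
*Then $\mathbf H'$ has a separated plan with ranks $O(J)$ and votes of length at most $s$, whose failure probability is at most $nr(\alpha/\alpha_0)^{2^J}$ for all $\alpha\le\alpha_0$. The plan can be chosen to have either*

*(i) exactly $q$ roots, or*

*(ii) $O(nr/s^3)$ roots and depth $O(s^3)$.*

*Proof sketch:* A ballot can be corrupted in two ways. Two distant clusters may occur at the preceding scale, and this squares the probability. Alternatively, the bounded damage from many smaller clusters may accumulate, which requires many independent events. Appendix B gives the full proof. ∎

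## IV. Realization by Iterative Decoding

A flooding decoder updates all steps at once and sends messages in both directions. We must therefore prevent later steps from disturbing earlier ones. A message about a variable has the *planned sign* if it is positive when the plan outputs 0 there, and negative when it outputs 1.

Lemma 4 enforces the order of the steps through the priors. Let $d$ bound the node degrees of $\mathbf H'$.

**Lemma 4.** *Consider a plan on $\mathbf H'$ of depth $\Delta$, with ranks in $[g]$. Put $\Gamma=\Delta d^\Delta$ and $\Lambda=2(d+1)(\Delta+1)\Gamma$. Give prior $\Lambda^{g+1}$ to frozen variables, prior $\Lambda^{g+1-i}$ to variables in votes of rank $i$, and prior 0 to pivot variables. Silence the designated nodes. If the output of the plan satisfies the roots, then the MS and BP decisions equal this output at every iteration $\ell\ge\Delta+2$.*

*Proof:* For a step $V$, let $\lambda_V$ be the maximum of 1 and of the priors in chains starting at $V$. If $V$ is a vote, then $\lambda_V$ is its prior, and $\lambda_{V'}\le\lambda_V/\Lambda$ whenever $V$ feeds $V'$. A root always sends 0 to its non-silent neighbors.

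*Backward messages.* Let $\delta$ be the largest number of variables in a chain starting at $V$. We claim that every message from a variable of $V$ to a check of $V$ has magnitude at most $\delta d^\delta\lambda_V\le\Gamma\lambda_V$, at all iterations. The same bound then holds for messages from checks of $V$ to variables outside $V$.

We use induction against the feeding order. A pivot variable adds at most $d-1$ messages, each bounded by $(\delta-1)d^{\delta-1}\lambda_V$. In a vote of length $u$, checks do not increase magnitudes, so the bound is $u\lambda_V+(\delta-u)d^{\delta-u}\lambda_V$. This proves the claim. It follows that a frozen variable always decides 0 and sends at least $(\Lambda-d\Gamma)\Lambda^g$.

*Forward messages.* Now let $\delta$ be the largest number of variables in a chain ending at $V$. We claim that, from iteration $\delta+1$ on, the non-silent variables of $V$ have posteriors of the planned sign. Moreover, their messages to any other step $V'$ have the planned sign and magnitude at least
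$$\big(\Lambda-(d+1)(\delta+1)\Gamma\big)\lambda_{V'}\ \ge\ \Lambda\lambda_{V'}/2.$$

We use induction along the feeding order. If $V$ is a pivot, all other inputs to its check have the planned sign from iteration $\delta$ on. Hence so does the message from this check to the pivot variable. The check loses at most $\ln d$ in magnitude, and backward messages cost at most $d\Gamma\lambda_V$. The total loss is at most $(d+1)\Gamma\lambda_V$, as required.

If $V$ is a vote of length $u$, its outside inputs have the planned sign and exceed $\Gamma\lambda_V$ in magnitude from iteration $\delta-u+1$ on. Each check $c_i$ then passes the messages along the path with the factor $(-1)^{\hat e_{z_i}+\hat e_{z_{i+1}}}$, up to an error of $\ln d$. Here $\hat{\mathbf e}$ is the planned output. Let $w$ be its weight on the vote. After $u-1$ further iterations, the posterior at $z_i$ is
$$(-1)^{\hat e_{z_i}}(u-2w)\lambda_V\tag{5}$$
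up to an error of $3\Gamma\lambda_V/\Lambda$. This error covers the two end checks and the losses $u\ln d\le\Gamma$. The same estimate holds for the two messages leaving the vote. Since $u-2w\ge1$, the claim follows.

Finally, a silent node receives the planned sign from its own check. By iteration $\Delta+2$, all other inputs to its root have the planned sign. The root is satisfied, so it also sends the planned sign. ∎

The priors of Lemma 4 have a very large dynamic range. Lemma 5 replaces them by five fixed rules, in the spirit of the colorings of [3]. In the table, $\Sigma$ is the sum of the extrinsic incoming messages.

| Type | Variables | Outgoing message |
|---|---|---|
| frozen | frozen variables | $+\infty$ |
| voter | variables in votes | $1+\Sigma$ |
| amplifier | non-silent pivot variables whose own check is an end check | $\operatorname{sgn}(\Sigma)\cdot\infty$, or 0 if $\Sigma=0$ |
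| repeater | other non-silent pivot variables | $\Sigma$ if it is infinite, otherwise 0 |
| silent | designated nodes | 0 |

The decision rule also depends on the type. Frozen variables decide 0. All others use the sign of the posterior, with prior 1 for voters and 0 otherwise.

**Lemma 5.** *Consider a separated plan on $\mathbf H'$ of depth $\Delta$, with votes of length at most $s$. Under these rules and the check update (2), all messages lie in $\{-s,\dots,s\}\cup\{\pm\infty\}$. If the output of the plan satisfies the roots, then the decisions equal this output at every iteration $\ell\ge\Delta+2$.*

*Proof:* We first show by induction on the iteration that each pivot variable sends 0 to its own check, and that the $i$th voter along either direction of a vote sends onward an integer of magnitude at most $i$. Under this hypothesis, a pivot check sends 0 to all but its own variable, a root sends 0 to all but its silent node, and vote checks send finite messages. A repeater therefore again sends 0 to its own check. So does an amplifier, which is adjacent to no vote check because the plan is separated. End checks send 0 into the votes, so the bound for voters persists.

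Now proceed along the feeding order, with the timing of Lemma 4. The outside inputs of a vote come from frozen variables and repeaters. Once these are infinite with the planned sign, the vote computes (5) exactly, with $\lambda_V=1$. An amplifier receives a nonzero message of the planned sign and forwards it with infinite magnitude. The check of a repeater is adjacent to no voter, so the repeater receives and forwards an infinite message of the planned sign. Silent nodes are treated as before. ∎

Combining these lemmas with Theorem 1 gives the main result.

**Theorem 2.** *Let $(A_1,A_2)$ be skew, let $L,r,s$ satisfy (4), and put $\eta=\log_B2$. There are deterministic flooding decoders on $\mathbf H'$, chosen independently of $\alpha$ and of the syndrome, of each of the following forms:*

*(a) MS or BP with $O(\log s)$ distinct nonnegative priors and some silent measurement nodes;*

*(b) MS checks with the five types of variable node above, and $O(\log s)$-bit messages.*

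*When read at any fixed iteration $\ell\ge T$, they correct every pattern of fewer than $s^\eta$ faults, and*
$$P_{\rm fail}\le nr\,(\alpha/\alpha_0)^{s^\eta}\qquad\text{for all }\alpha\le\alpha_0.\tag{6}$$
*One may take either (i) exactly $q$ silent nodes and $T=O(nr)$, or (ii) $O(nr/s^3)$ silent nodes and $T=O(s^3)$.*

*Proof:* A successful plan satisfies its roots, its depth is at most the number of variables, and $2^J=s^\eta$. Hence Theorem 1 and Lemmas 4 and 5 give (6). If a pattern of weight $w<s^\eta$ failed, then $P_{\rm fail}$ would be at least $(1-o(1))\alpha^w$ as $\alpha\to0$ with the code and decoder fixed. This contradicts (6). ∎

**Corollary 1.** *For a skew pair, let $L=4pB^j$ and $r=B^j$ with $j\to\infty$, and fix $\alpha<\alpha_0$.*

1. *With $q$ silent nodes, the decoders of Theorem 2 correct $\Omega(n^{\eta/2})$ arbitrary faults and fail with probability $\exp(-\Omega(n^{\eta/2}))$.*
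2. *With a vanishing fraction of silent nodes, decoder (b) fails with probability $\exp(-\Omega(\log^2n))$ using $O(\log\log n)$-bit messages and $(\log n)^{O(1)}$ iterations. Its total work is $nr(\log n)^{O(1)}$.*

*Proof:* For the first claim, use option (i) with $J=j$. For the second, use option (ii) with the least $J$ such that $2^J\ge\ln^2n$. ∎

**Remark.** In (a), one may delete the root rows of $\mathbf H'$ instead of silencing nodes. Each designated node then has degree one and prior 0, so it sends 0 by (1). In option (i), the $q$ deleted rows are linear combinations of the others. Indeed, the checks of each variable sum to zero in $\mathcal M$, and the roots map to a basis of $\mathcal M$. Thus, once $q$ redundant rows are removed, only the priors of standard MS or BP need to change.

## V. Conclusions

The constant-weight obstruction of [3] does not extend to anisotropic min-sum decoding in general. For BB families with skew polynomials and sizes satisfying (4), fixed node-dependent rules give a polynomially growing correction radius and a positive threshold on the full space-time graph. The measurement variables that create temporal degeneracy supply all of the votes. We did not optimize $B$, $\eta$ or $\alpha_0$. It remains open whether a simple periodic coloring has a threshold, whether the radius can be linear in the distance, and whether a similar result holds for BB codes with a bounded number of rounds.

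## Appendix A: Proofs of the Lemmas in Section III

### A. Proof of Lemma 1

The Newton polygon of a common non-unit factor would have an edge, and its outer normal would be shared by $P_1$ and $P_2$. Hence $A_1,A_2$ are coprime.

We use Bernstein's theorem [20], which holds over every algebraically closed field [21, Ch. VII]. It states the following: if, in every nonzero direction, the initial forms of $A_1,A_2$ have no common zero with nonzero coordinates, then $A_1,A_2$ have exactly $q$ such zeros, counted with multiplicity. For a skew pair, one of the initial forms is always a monomial. Therefore $\dim\mathcal M=q$.

*Choice of a window.* Let $P=P_1+P_2$ and $K_\delta=(P+\delta)\cap\mathbb Z^2$. The column $z+\operatorname{supp}A_1$ lies in $K_\delta$ exactly when $z\in P_2+\delta$, and symmetrically for $A_2$. Hence $|K_\delta|$ minus the number of columns in $K_\delta$ has average $q$ over $\delta\in[0,1]^2$. Fix $\delta$ for which this difference is at most $q$ and no line through an edge of $P+\delta$ contains a lattice point.

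*Generating the window.* We claim that every nonempty family of columns in $K_\delta$ covers some point exactly once. Let $C_i$ be the convex hull of its columns of type $i$, possibly empty. If $C_1\ne C_2$, choose a generic linear functional with different maxima on them. Its overall maximizer is covered exactly once.

Suppose that $C_1=C_2$. For each edge of $P_1$ or $P_2$, this polygon has an edge with the same outer normal that is at least as long. These normals are distinct, so its perimeter is at least that of $P$. This is impossible, because it lies in the interior of $P+\delta$.

By the claim, we can order the columns in $K_\delta$ so that each has a point contained in no earlier column. Remove one such point for each column, and let $S$ be what remains. Then $S$ generates $K_\delta$, and $|S|\le q$.

*Generating the plane.* Move $\delta$ along a generic line segment. The segment is parallel to no edge, and at no time do the lines of two nonparallel edges both contain lattice points. Suppose that a lattice point $u$ enters $P+\delta$ through some edge. By skewness, and after exchanging indices if needed, this edge is the sum of an edge of $P_1$ and a vertex $v$ of $P_2$. Write $u=\delta+u_1+v$ with $u_1\in P_1$.

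The column $u-v+\operatorname{supp}A_2$ lies in $P+\delta$ and meets the edge only at $u$. Its other points are interior or are leaving through the opposite edge, so they were inside just before. By induction they are generated, and hence so is $u$. Every lattice point is reached by some such motion.

Thus $S$ generates $\mathbb Z^2$. Each column sums to zero in $\mathcal M$, so $S$ spans $\mathcal M$. Since $|S|\le q$, it is a basis. ∎

### B. Proof of Lemma 2

Fix a finite generating sequence from $S$ whose final set $Z_0$ contains the four unit translates of $S$. Let $Z_0\subseteq[-W,W]^2$. Choose $p>4W$ such that $x^p=y^p=1$ in the finite ring $\mathcal M$. The *seed* of a site $v=(w,t)$ is the set $S+pw$ of checks in round $t$. Its $a$th check $v_a$ maps to the $a$th basis element of $\mathcal M$.

*Construction.* A temporal edge of $G_0$ corresponds to $q$ measurement variables between two seeds. Copy each temporal pivot, vote, root and silent node of $\Pi$ onto these $q$ lines.

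In each round, the spatial pivots of $\Pi$ form a forest spanning the sites. Each tree is directed toward its unique *top* site, which has no spatial pivot. Draw the tree at scale $p$. Its *region* is the union of the sets $Z_0+z$ over the lattice points $z$ of the drawing. Different regions are disjoint, as are different planar lifts of one region.

Starting from the top seed, generate the region by walking outward along the tree in unit steps. At each $z$, use the translated generating sequence and skip points already present. After this is done for all trees, every seed is present. Generate the remaining checks in parallel passes. A bounded number of passes suffices, independently of $\Pi$, because $S$ generates $[0,p)^2$.

Each generated check forms a pivot with the column that generated it. No column is used twice. Freeze all variables not yet used. This defines $\Pi'$.

A data pivot feeds only steps whose checks were present earlier. A chain that reaches a region can leave it only through the top seed, and the successive top sites that it visits lie in order on a chain of $\Pi$. Hence feeding is acyclic and ranks increase. If chains of $\Pi$ have diameter at most $\rho$, then trees have diameter at most $2\rho$. Chains of $\Pi'$ then have diameter $O(\rho)$, which proves property 3.

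An end check is a seed check at a site that is neither a root nor inside a vote, so it belongs to a pivot. If the pivot variable is a measurement variable, it meets no vote check, since both measurement variables of a vote check belong to that vote. If it is a data variable, its column cannot reach another seed, since $p>4W$. Thus $\Pi'$ is separated.

*The maps $E^a$.* We define the following objects on the plane, periodically, and then project them to the torus. Every finite kernel vector of the planar space-time graph projects to a trivial vector. Indeed, its summed data part satisfies $A_1U_1=A_2U_2$, so it is a stabilizer by coprimality.

For an edge $e=vv'$ of $G_0$, let $\tau_a(e)$ be a vector of bounded radius with syndrome $v_a+v'_a$. For a temporal edge, take the measurement variable. For a spatial edge, take a data vector, which exists because $x^p=y^p=1$ in $\mathcal M$.

For each check $c$, we define a data vector $\kappa(c)$ of bounded radius whose syndrome is $c+\Theta(c)$, where $\Theta(c)$ is a set of seed checks.

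- If $c$ is a seed check, put $\kappa(c)=0$.
- If $c$ is another check in a region, express it in the basis given by the seed of a nearest site of that tree.
- If $c$ is outside the regions, let $\kappa(c)$ be its pivot variable plus the sum of $\kappa$ over the other checks of that variable.

Extend $\kappa$, $\Theta$ and $\tau_a$ linearly. For a single fault $f$, the set $\Theta(\mathbf H'f)$ sums to zero in $\mathcal M$. It therefore contains an even number of checks with each index $a$. Choose an edge set $E^a(f)$ of bounded radius whose boundary is the set of their sites, and extend linearly. This gives property 1. The vector $f+\kappa(\mathbf H'f)+\sum_a\tau_a(E^a(f))$ is a finite kernel vector. Hence, modulo trivial vectors,
$$\mathbf e\equiv\kappa(\boldsymbol\sigma)+\sum_a\tau_a(E^a).\tag{7}$$

*Comparison of outputs.* Pivots act linearly, by moving a defect from their check to the other checks of their variable. Outside the regions, they perform the recursion that defines $\kappa$. Inside a region, they move a defect $c$ to a subset of the top seed. This must be the unique subset with the same image in $\mathcal M$.

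Replacing $c$ by $\Theta(c)$ and moving each index along the tree gives the same subset. The data vectors used by these two procedures are finite planar vectors with equal syndromes, so they differ by a trivial vector. The same applies to defects delivered to a seed by measurement variables.

By induction along $\Pi$, the top seeds therefore see the same parities as the top sites do in the $q$ executions of $\Pi$ on $\partial E^a$. If these executions output $\hat E^a$, then $\Pi'$ outputs $\hat{\mathbf e}\equiv\kappa(\boldsymbol\sigma)+\sum_a\tau_a(\hat E^a)$. Adding (7) proves property 2, because $\tau_a$ maps finite planar cycles to finite kernel vectors. ∎

### C. Proof of Lemma 3

We divide the lattice into cells. Each cell collects the parity of its defects and sends it along a track. Any two touching cells share a gate, where two defects cancel and a single defect stays on its own track. The delicate point is that errors may also fall on the tracks. To handle this, each track is surrounded by a sleeve of its own cell.

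Fix an odd $h>4D$, and put $I=27\cdot9^3$, $F=10I+9$ and $B_0=9hF$. Divide the lattice into *cubes* of side $3hF$. Divide each cube into $F^3$ *voxels* of side $3h$, and each voxel into 27 *tiles* of side $h$. Two cubes, or two tiles, *touch* if they share at least a corner.

We describe wires as paths of voxel centers. Their *offsets* are their coordinates, in voxels, relative to the center of the cube that contains them. The cube centers are called *hubs*. The axis-parallel lines through the hubs form the *hub grid*, which contains the skeleton.

*1) Gadgets.* For each pair $P,Q$ of touching cubes, place a gate in one of them. In each cube, also place a *connector*. A cube holds at most 27 of these gadgets. We can therefore index them greedily by $[I]$ so that gadgets at most four cubes apart have distinct indices. A gadget of index $i$ has the following shape, translated by the offset $(5i,5i,5i)$.

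- A gate is the segment from $(0,0,0)$ to $(0,0,3)$. It has $9h$ lattice edges. Its lower half belongs to $P$, with exit $(0,0,0)$ and entry path $(1,1,1)\to(1,0,1)\to(0,0,1)$. Its upper half belongs to $Q$, with exit $(0,0,3)$ and entry path $(-1,1,2)\to(-1,0,2)\to(0,0,2)$.
- A connector is the edge from its entry $(1,1,0)$ to its exit $(1,0,0)$.

Each cube also has a *final connector*, of index 0.

*2) Tracks.* The *track* of $P$ visits the gates of $P$ in increasing order of index, then its connector, and then its final connector. An exit $u$ is linked to the next entry $v$ by moving along $x$, then $y$, then time. The three pieces of this link lie on the lines
$$(*,y_u,t_u),\qquad(x_v,*,t_u),\qquad(x_v,y_v,*).$$
The track stays in $P$ and the cubes touching $P$.

Suppose that two different links $(u,v)$ and $(u',v')$ meet. Then $t_u=t_{u'}$, or $x_v=x_{v'}$, or an exit and an entry have the same $y$ coordinate. Their gadgets are at most four cubes apart. Among such gadgets, exits have distinct time offsets and entries have distinct $x$ offsets. The only exception is the entries of final connectors, whose links lie in different cubes. Moreover, exits have $y$ offset 0 modulo 5, while entries have $y$ offset 1 modulo 5. Hence the links are disjoint.

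All offsets of a gadget of index $i$ lie in $[5i-1,5i+3]$. So the first piece of a link meets gadgets only at $u$, the last meets them only at $v$, and the middle piece meets none. Links avoid the hub grid, since each piece has two nonzero fixed offsets.

*3) Drains.* In each block, choose a spanning forest of the hub grid, directed toward the hubs on the skeleton. Its edges are called *drains*. In each cube, also include the segment from $(1,0,0)$ to the hub, unless it is already part of a drain or of the skeleton. The drains, these segments and the skeleton are the *hub wires*. The *wires* are the hub wires and the tracks, including the gates.

*4) Cells.* A tile met by the track of $P$ belongs to the *cell* of $P$. Every other tile belongs to the cell of its cube.

If a union of half-axes from the center is removed from a cubic array of odd side at least 3, the rest is connected and contains the corners. Applied to the tiles of each voxel, this shows that the non-track tiles of a cube are connected. The track of $P$ is connected and enters $P$, so each cell is connected. Applied to the vertices of each tile, it shows that the non-wire vertices of a cell are connected. Choose a spanning tree on these vertices, directed toward one edge into the first entry of the track.

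Every vertex that is neither on the skeleton nor inside a gate now has one outgoing edge, which is its pivot. This defines the stage. A chain runs through part of a cell, then at most $I$ gates and their links, and then the drains of one block. Its diameter is at most $B+O(IhF)$, so property 1 holds for large $B$.

We need two geometric facts.

- **(F1)** Two different cells with touching tiles share a gate.
- **(F2)** A set of diameter less than $h/2$ that contains a wire vertex lies in one tile, or in two tiles consecutive along that wire.

Fact (F2) holds because wires run through tile centers. For (F1), the claim is clear if neither tile is on a track. A track tile of $P$ touches only tiles in its own voxel and in the adjacent voxel along the wire. These voxels lie in $P$ or in cubes touching $P$, and they contain another track only at a gate shared with it.

*5) Response to a cluster.* Let $Z$ be the boundary of the set of idle edges in $Y$. Then $Z\subseteq K$, and $|Z|$ is even. Place a token at each vertex of $Z$. Tokens follow the pivots, cancel in pairs, and stop on the skeleton. The non-idle part of $Y$ is their trace modulo 2.

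At a gate, a possible assignment with at most $3h+D$ edges is always selected. Indeed, its cost is at most $(3h+D)+(0.9h+D)<4.5h$, and the two costs sum to $9h$. In particular, tokens arriving only in the closed outer third that belongs to one cell continue, modulo 2, along that cell's track. One token from each entry cancels across the middle third. There are three cases.

*Case 1: $Z$ contains no wire vertex.* By (F1), any two cells meeting $Z$ share a gate. An even number of them send a token into their tracks. Two tokens cannot both pass all of their gates, since they would have canceled at their common gate. Hence no token survives.

*Case 2: $Z$ meets the closed middle third of a gate.* By (F2), $Z$ lies in the tiles of that middle third. Its wire vertices lie inside the gate or on its entry paths. Its other tokens go to the starts of the two tracks and pass the earlier gates, whose other sides are empty. Thus an even number of tokens reach this gate, within an interval of length at most $3h+D$. They all cancel.

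*Case 3: $Z$ meets a wire, but no closed middle third.* By (F2), either $Z$ lies in one cell, or it lies in two tiles where a hub wire passes between cubes $P$ and $Q$. Tokens pass the gates on their own tracks, except for a possible cancellation at the gate of $P$ and $Q$. The survivors, which are even in number, reach the hub wires of their own cubes.

If the crossing wire belongs to the skeleton, the survivors stop in $P\cup Q$. If it is a drain, they all move into the cube that it enters. So it remains to consider an even number of tokens on the hub wires of one cube. If its hub is on the skeleton, they stop in that cube. Otherwise, they all head for the single drain that leaves it, and they cancel.

In each case, $Y$ stays within the cells that meet $K$. Property 2 follows with $c=9hF$. ∎

## Appendix B: Detailed Proof of Theorem 1

Take $p$ and $R_0$ from Lemma 2. Put $R=\max(R_0,10)$ and $D=2R+2$, take $c,I,B_0$ from Lemma 3, and put $c_1=D+2c$. Let $B>6c_1$ be a large odd multiple of $B_0$. The constants $C_0,\dots,C_3$ below do not depend on $B$.

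By (4), the lattices $G_0,\dots,G_J$ are defined. An edge of $G_k$ is said to have *level* $k$, and we identify it with its path in $G_0$. A level-0 edge is its own ballot. For $k<j$, a level-$j$ ballot is a straight run of either $B^{j-k}/3$ or $B^{j-k}$ temporal edges of level $k$.

*1) The plan.* For $k=0,\dots,J-1$, expand the stage on $G_k$ into steps on $G_0$ as follows.

- A pivot becomes a path of pivots.
- A gate becomes one vote on all of its level-0 edges.
- An idle edge of level 0 is frozen.
- On an idle edge of higher level, the ballot becomes a vote. The other edges become pivots directed away from the ballot.

Next choose a spanning forest of $G_J$. For (i), take a spanning tree. For (ii), take a perfect matching, which exists because the spatial sides are even. Treat the edges outside the forest as idle. In each component, place a root inside one ballot, and make all edges of the component pivots directed toward it. One of the two edges at the root is its silent node.

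This is a temporal plan. Its votes have odd length at most $s$. Order them by level, with idle ballots first and then gates by index. This uses at most $J(I+1)+1$ ranks. In (ii), each chain has diameter $O(\sum_{k\le J}B^k)=O(s)$. Lemma 2 now gives all claims except the failure probability. To bound it, fix $a\in[q]$ and let $E_0=E^a$.

*2) Residual errors.* We define sets $E_k$ of level-0 edges, lying on $G_k$, such that $\partial E_k$ is the syndrome left after $k$ stages. Let $X_k(e)$ be the fraction of the ballot of a level-$k$ edge $e$ that lies in $E_k$.

Add the decisions of stage $k$ to $E_k$. The sum has no boundary off the skeleton, so it is constant along each non-skeleton edge of level $k$. Let $Y_k$ be the set of these edges on which it equals 1. On an idle edge $e$, this happens exactly when $X_k(e)>1/2$. On a gate, the decision has weight $B^k\sum_e|(Y_k)_e-X_k(e)|$. Hence $Y_k$ is the response to $X_k$.

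We replace each connected component of $Y_k$ by a subset of the skeleton with the same boundary. Distances here are measured in $G_k$.

- A component is *small* if its diameter is at most $c_1$. Pair its boundary vertices, and join each pair by a skeleton path of length at most $2c_1$. Such paths exist because the skeleton is a subgraph of a grid of spacing $B/3>2c_1$.
- For the other components, let $\pi(u)=u$ on the skeleton, and otherwise let $\pi(u)$ be the center of the block of $u$. Replace each edge $uv$ by a skeleton path from $\pi(u)$ to $\pi(v)$ inside the blocks of $u$ and $v$.

All choices are made by fixed rules. Each replacement changes its component by a contractible cycle. In the second case, this is seen by adding a fixed path from $u$ to $\pi(u)$ inside each block. These paths cancel, because vertices off the skeleton have even degree in $Y_k$.

Let $E_{k+1}$ be the restriction of $E_k$ to the skeleton plus all replacements. Then $E_k$, the decisions of stage $k$, and $E_{k+1}$ sum to a contractible cycle.

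Suppose that $X_J(e)<1/2$ for every level-$J$ edge. Then the last votes reproduce $E_J$ outside the forest, and the pivots reproduce it on the forest. In that event, the full output differs from $E_0$ by a contractible cycle.

*3) Marked edges.* Fix one endpoint of each edge as its *position*. A level-0 edge is *marked* if it lies in $E_0$. An edge $e$ of level $k+1$ is *crowded* if the marked level-$k$ edges within distance $5B$ of its position have endpoint set of diameter greater than $D$. It is marked if it is crowded or $X_{k+1}(e)\ge1/10$.

Only components of $Y_k$ that come within $2B$ of the position of $e$ can alter $e$. Their effect is determined by $Y_k$ within distance $3B$, and hence by $X_k$ within distance $5B$. Since $5+R/B\le R$, induction shows that the mark of a level-$k$ edge, and the restriction of $E_k$ to it, depend only on faults within $RB^k$ sites of its position. Consequently, level-$k$ edges whose positions are pairwise more than $2R$ apart in $G_k$ have independent marks.

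Suppose that $e$ is not crowded. Setting $X_k$ to zero beyond distance $5B$ does not change $Y_k$ within distance $3B$. By Lemma 3, this part of $Y_k$ lies within distance $c$ of the marked edges and has diameter at most $c_1$. Every component that can alter $e$ is therefore small. We conclude:

> $(\ast)$ On an uncrowded edge of level $k+1$, the sets $E_{k+1}$ and $E_k$ differ only on level-$k$ edges within distance $3c_1$ of a marked level-$k$ edge.

*4) Probability of a mark.* Let $\beta_k$ be the largest probability that a level-$k$ edge is marked. By Lemma 2, $\beta_0\le C_0\alpha$. Fix an edge $e$ of level $j\ge1$. If it is crowded, two nearby edges of level $j-1$ with positions more than $2R$ apart are marked. This has probability at most $C_4\beta_{j-1}^2$, where $C_4=O(B^6)$ and $C_4\ge1$.

Suppose that $e$ is not crowded. For $k<j$, let $N_k$ be the number of marked level-$k$ edges within distance $3c_1$, in $G_k$, of the ballot of $e$. Choose $C_1$ so that there are at most $C_1B^{j-k}$ candidates, each near at most $C_1$ level-$k$ edges of the ballot.

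An edge of $E_j$ on the ballot either lies in $E_0$ or was changed in some stage $k$. In the latter case, either $(\ast)$ applies or the surrounding edge of level $k+1<j$ is crowded, and hence marked. Therefore
$$X_j(e)\le3C_1\sum_{k<j}N_kB^{k-j}.$$

Put $\theta_k=2^{-\min(k,j-k)}$, so that $\sum_{k<j}\theta_k\le3$. If $X_j(e)\ge1/10$, then $N_k\ge\theta_kB^{j-k}/(90C_1)$ for some $k$. A greedy choice then gives
$$m_k=\lceil\theta_kB^{j-k}/C_2\rceil$$
marked candidates with positions pairwise more than $2R$ apart, for a suitable $C_2\ge1$. By independence and the bound $\binom Mm\le(3M/m)^m$, this event has probability at most $(C_32^k\beta_k)^{m_k}$. Thus
$$\beta_j\le C_4\beta_{j-1}^2+\sum_{k<j}\big(C_32^k\beta_k\big)^{m_k}.\tag{8}$$
Require $B\ge16C_2$. Then $m_k\ge(B/2)^{j-k}/C_2\ge8^{j-k}\ge2^{j-k+2}$.

Choose $\varepsilon_0\in(0,1)$ so small that
$$C_32^k\varepsilon_0^{2^{k-1}}\le1\quad(k\ge0),\qquad 4C_4\,j\,\varepsilon_0^{2^j}\le1\quad(j\ge1).$$
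Put $\alpha_0=\varepsilon_0/(2C_0C_4)$. For $\alpha\le\alpha_0$, let $\varepsilon=2C_0C_4\alpha\le\varepsilon_0$. We claim that
$$\beta_j\le\frac{\varepsilon^{2^j}}{2C_4}.\tag{9}$$
This holds for $j=0$. If it holds below $j$, then $C_32^k\beta_k\le\varepsilon^{2^{k-1}}$ for $k<j$, and (8) gives
$$\beta_j\le\frac{\varepsilon^{2^j}}{4C_4}+j\,\varepsilon^{2^{j+1}}\le\frac{\varepsilon^{2^j}}{2C_4}.$$

*5) Conclusion.* By part 2 and Lemma 2, the plan on $\mathbf H'$ succeeds unless some level-$J$ edge is marked for some $a\in[q]$. There are at most $3q(L/p)^2r/s^3$ such pairs. This is at most $nr$, because $q\le p^2$. Since $\varepsilon\le\alpha/\alpha_0$, a union bound and (9) give $P_{\rm fail}\le nr(\alpha/\alpha_0)^{2^J}$. ∎
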